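# Near-Optimal Sketches for Worst-Case Estimation of Set-Expression Cardinalities from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching saves memory, sampling saves processing time, and large systems often need both. The MTS sketch of Cohen, Katzir and Yehezkel combines them to estimate the cardinality of a set expression over $k$ streams, but its bias can be a constant fraction of the answer. This paper gives estimators that work for all element frequencies, together with memory lower bounds that hold for all streaming algorithms.

Suppose that the expression is evaluated from left to right and contains $r$ intersections. For a fixed sampling rate $p<1$ and a fixed small error relative to the union, the optimal sketch size is $\exp(r^{\alpha+o(1)})$. Here $\alpha=(2-3p)/(4-5p)$ for $p\le 1/2$, and $\alpha=1/3$ for $p\ge1/2$. The number of unions and differences does not enter the size of the per-stream sketch. We also determine the dependence on the error and on a vanishing sampling rate. For arbitrary expressions, the worst-case size is $\exp(\Theta(k/p))$ with $k$ streams and $\exp(\Theta(\sqrt{\ell}/p))$ with $\ell$ operands.

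## 1 Introduction

Let $A_1,\dots,A_k$ be long streams in which elements may repeat, and let

$$X=A_1\star_1A_2\star_2\cdots\star_{k-1}A_k,\qquad \star_i\in\{\cup,\cap,\setminus\}.$$

We want the number $n$ of distinct elements of $X$. For instance, a query optimizer may need the number of customers who appear in each of thirty daily tables but not in a table of cancellations. It can afford to read only a fraction $p$ of the rows, and to keep only a short summary of each table.

Cohen, Katzir and Yehezkel [9] introduced the MTS sketch for this task. Their main theorem (Theorem 4 there) asserts that their estimator is asymptotically normal with mean $n$. Its proof identifies the fraction of unseen distinct elements with the Good–Turing missing mass. These two quantities can be far apart.

To see this, let $X$ be a union of disjoint streams in which half of the elements occur once and half occur very often. The samples contain about $n(1+p)/2$ distinct elements. The Good–Turing correction factor tends to $1$, or to $1+p$ if singletons are counted per distinct element. At $p=1/100$, both versions return less than $0.52n$, however large the sketch is.

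We therefore ask for a guarantee that holds for all frequencies. Let $N=|A_1\cup\dots\cup A_k|$. Call an algorithm *$(\varepsilon,N_0)$-accurate* if

$$\Pr(|\hat n-n|\le\varepsilon N)\ge 2/3\quad\text{on every input with }N\ge N_0 .$$

The error is measured against the union because, even without sampling, a small sketch cannot decide whether an intersection is empty.

Call $X$ a *chain* if it is evaluated from left to right, and let $r$ be its number of intersections. Put

$$\gamma=\max\Big\{1,\frac{1-p}{p}\Big\},\quad \alpha=\frac{2\gamma-1}{4\gamma-1},\quad L=\ln\frac1\varepsilon,\quad R=\max\{r,L\},\quad d=R^{\alpha}L^{1-\alpha}.$$

Throughout, $0<p\le\bar p<1$ and $0<\varepsilon\le\varepsilon_0\le 1/40$. The positive constants $c,C,\varepsilon_0$ depend only on $\bar p$.

**Main result (Theorems 3 and 5).** *For every chain:*

- *There is a one-pass mergeable sketch with $m\le\exp(120\gamma d)$ records per stream that is $(\varepsilon,m)$-accurate.*
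- *For any $N_0$, however large, an $(\varepsilon,N_0)$-accurate algorithm with $T$ passes and $B$ bits of memory satisfies $TB\ge\exp(c\gamma d/\Lambda^2)$. Here $\Lambda=1$ for $p\ge1/2$, and $\Lambda=1+p\ln(R/L)$ otherwise.*

The two exponents agree up to a constant factor when $p\ge1/2$ or $p\le1/\ln R$. In the remaining range they agree up to a factor $O(\ln^2R)$. For expressions with arbitrary parentheses and repeated operands, Theorems 2 and 4 give worst-case exponents that agree up to a constant factor at every sampling rate.

Section 2 surveys earlier results, and Section 3 sets up the model and an extrapolation tool. Section 4 describes the sketch and treats intersections. Section 5 treats chains and arbitrary expressions. Section 6 compares the upper and lower bounds, and Section 7 concludes. All proofs are in the Appendix.

## 2 Related Work

When the full streams are read, $O(\varepsilon^{-2})$ records per stream suffice for every set expression [4, 10], and $\Omega(\varepsilon^{-2}/T)$ bits are necessary [6]. Our data structure is the bottom-$m$ sketch with counters of [4], used with the weights of [8]. The new part is the function applied to the counters.

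With sampling, no estimator has small relative error on all inputs [7]. The hard inputs there have few distinct elements, which is why a threshold $N_0$ is needed. McGregor et al. [17] study statistics of one sampled stream in small space. Li et al. [13] implement classical sample-based estimators with distributed sketches.

For one stream and unlimited memory, Wu and Yang [26] and Polyanskiy and Wu [20] essentially determined the optimal error. The closest work to ours is on population recovery [11, 18, 19]. Polyanskiy, Suresh and Wu [19] show that $\varepsilon^{-2\gamma}$ samples are optimal under erasures, up to logarithms. They also obtain $\exp(\Theta(k^{1/3}L^{2/3}))$ for $k$ bits under bit flips. We borrow their use of analytic continuation between discs and the form of their extremal function. Our exponent for $p\ge1/2$ parallels their bit-flip exponent. These results bound the number of samples, and do not bound the memory of an algorithm that has unlimited data.

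For several populations, Raghunathan, Valiant and Zou [21] predict the number of new elements in a union, with accuracy independent of the number of populations. Other expressions can be reduced to unions. At fixed error, combining [19] with inclusion–exclusion gives sketches of size $\exp(O(k/p))$. Approximate inclusion–exclusion [14] lowers this to $\exp(\tilde O(\sqrt k)/p)$ for an intersection. Our upper bound improves the power of $k$ at every fixed $p$. We know of no earlier memory lower bound for this problem that is superpolynomial in $k$.

Our lower bounds use the method of Hadar et al. [12], which builds on the symmetric strong data-processing inequality of [15]. We also use the conditioning of [2] and the cut-and-paste identity of [1]. The hard distributions are inspired by compositions of dual polynomials [5, 23, 25], and the truncation in Procedure 1 by robust polynomials [24]. Recently, Lyu and Huang [16] paired extrapolation with memory lower bounds for a different problem, entropy estimation from independent draws.

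## 3 Preliminaries: Sampling, Scores and Extrapolation

Each element has a frequency vector $x\in\mathbb N^k$, where $\mathbb N=\{0,1,\dots\}$. Write $F(x)=1$ if such an element belongs to $X$, and $F(x)=0$ otherwise. The function $F$ depends only on which coordinates are positive, and $F(0)=0$.

Every occurrence is kept independently with the known probability $p$. The sampled counts $Y_i\sim\mathrm{Bin}(x_i,p)$ are therefore independent. With the convention $0^0=1$,

$$\mathbb E_x\,w^{Y_i}=(1-p+pw)^{x_i}.\tag{1}$$

A function $g:\mathbb N^k\to\mathbb C$ is a *$(\beta,M)$-score* for $F$ if, for every $x$,

$$|\mathbb E_xg(Y)-F(x)|\le\beta\qquad\text{and}\qquad\mathbb E_x|g(Y)|^2\le M^2 .$$

By (1), the power $z^{x_i}$ has a bounded unbiased estimator when $|z-(1-p)|\le p$. Absence from stream $i$ corresponds to $z=0$, which lies outside this disc if $p<1/2$. We reach it by a Carleman-type contour integral.

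Given $u_-<1<u_+$ and $t\ge0$, let $u_0$ be the reflection of $1$ in the nearer of the two lines $\operatorname{Re}u=u_\pm$. On the upward-oriented line $\operatorname{Re}u=u_+$, define

$$d\nu(u)=\frac{e^{t(u-1)}(1-u_0)}{(u-1)(u-u_0)}\,\frac{du}{2\pi i}.\tag{2}$$

For $0<\eta\le1$, define a measure $\omega_{p,\eta}$ as follows.

- If $p\ge1/2$, it is the unit mass at $1-1/p$.
- If $p<1/2$, take $u_-=1/2$, $u_+=1/(2p)$ and $t=2\ln(1/\eta)$. Then $\omega_{p,\eta}$ is the image of $\nu$ under $u\mapsto1-1/(pu)$.

## 4 Score-Based Streaming Algorithms for Set Intersection

Table 1 collects the main symbols. We often use $1/(2p)\le\gamma\le1/p$.

| notation | meaning |
|---|---|
| $n$, $N$ | cardinalities of the expression and of the union |
| $m$ | number of records per stream |
| $\gamma,\alpha,L,R,d,\Lambda$ | as in Section 1 |
| $\eta_*$ | $(L/R)^{1/(4\gamma-1)}$ |
| $\delta_x$ | unit mass at $x$ |
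| $\lVert\sigma\rVert$ | total mass of the absolute value of a measure $\sigma$ |
| $\tilde\sigma$ | sampled measure, $\tilde\sigma(y)=\sum_x\sigma(x)\Pr_x(Y=y)$ |

*Table 1: Notation.*

The definitions give

$$\eta_*\le1,\qquad d\ge L,\qquad d^2=R\eta_*L,\qquad d=R\eta_*^{2\gamma}.\tag{3}$$

### 4.1 The Sketch

As in [9], a common hash function $h$ assigns independent uniform values in $(0,1)$ to the elements. The sketch $U_i$ holds the $m\ge3$ distinct sampled elements of $A_i$ with the smallest hash values, each with its count in the sample.

An element of the final sketch is never rejected or evicted, so its count is exact. Sketches of two pieces of a stream are merged by adding counts and keeping the $m$ smallest hash values.

**Algorithm 1 (estimating $n$ from a score $g$)**

(a) Maintain $U_1,\dots,U_k$.

(b) Let $\tau$ be the $m$-th smallest hash value in $\bigcup_iU_i$. If there are fewer than $m$ elements, let $\tau=1$.

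(c) For each stored element $e$ with $h(e)<\tau$, read its count vector $Y_e$ from the sketches. A missing record means a zero count.

(d) Return $\hat n=\tau^{-1}\sum_{h(e)<\tau}\operatorname{Re}\big(g(Y_e)-g(0)\big)$.

Step (c) is exact. An element among the first $m$ of the union is also among the first $m$ of every sample that contains it.

### 4.2 Cardinality Estimation of Set Intersection with Sampling

Consider an intersection of $k'\le R$ streams, and let $Z$ be the number of them that miss a given element. We first estimate $(1-s)^Z$ for small complex $s$, and then extrapolate to $s=1$.

The first step needs a test for absence from each stream. Making all these tests very accurate would cause too much variance. We therefore start from tests with bias $\eta_*$, expand the corrections as a power series, and truncate the total order of correction over all streams.

**Procedure 1 (a score for an intersection of $k'\le R$ streams)**

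1. For $j\ge0$, let $v_j(y)=\int w^y\,d\omega_{p,\eta_*4^{-j}}(w)$. Form the series
$$v(\zeta,y)=v_0(y)+\sum_{j\ge1}\zeta^j\big(v_j(y)-v_{j-1}(y)\big).$$
2. Let $J=\lceil18d\rceil$. Let $G_s(y)$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^J$ in $\prod_{i=1}^{k'}\big(1-s\,v(\zeta,y_i)\big)$.
3. With $p'=L/(2d)$, return $g(y)=\int G_{p'(1-w)}(y)\,d\omega_{p',\varepsilon^2}(w)$.

The last two relations in (3) balance the bias and the variance of this procedure. They are the source of the exponent $\alpha$.

## 5 Score-Based Streaming Algorithms for Any Set Expression

In a chain, call the index $i$ *marked* if $A_i$ is preceded by $\cap$, and *free* otherwise. Let $I^+$ consist of the index $1$ and the indices preceded by $\cup$. An element belongs to $X$ exactly when both of the following hold:

- the last free index $i$ with $x_i>0$ exists and lies in $I^+$;
- $x_j>0$ for every marked $j>i$.

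Let $t_i(x)$ be the sum of $x_j$ over the free indices $j\ge i$, and put

$$V_i(x,z)=z^{t_{i+1}(x)}-z^{t_i(x)}.$$

Then $V_i(x,0)$ is the indicator that $i$ is the last free index with $x_i>0$.

**Algorithm 2 (estimating the cardinality of a chain)**

(a) For $i\in I^+$, let $g_i$ be the score of Procedure 1 for the marked indices after $i$. If there are none, let $g_i=1$.

(b) Take $\nu$ from (2) with $u_-=3/4$, $u_+=1/p$ and $t=8L$.

(c) Run Algorithm 1 with
$$g(y)=\int\frac1u\sum_{i\in I^+}g_i(y)\,V_i\Big(y,1-\frac1{pu}\Big)\,d\nu(u).$$

An arbitrary expression is handled through a polynomial that approximates it.

**Algorithm 3 (estimating the cardinality of an arbitrary expression)**

(a) Choose a real multilinear polynomial $q$ of least degree with $|q-F|\le\varepsilon/8$ on $\{0,1\}^k$.

(b) Let $H=2\cdot169^{\deg q}$ and $\eta=\varepsilon/(8H)$.

(c) Run Algorithm 1 with $g(y)=\int q(1-w^{y_1},\dots,1-w^{y_k})\,d\omega_{p,\eta}(w)$.

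## 6 Optimality Study

The lower bounds apply to any algorithm that sees only the sampled occurrences, labelled by their streams, in the order of the input. It may make $T$ passes over the same sample, keeps $B\ge1$ bits, and has free access to random bits. The hard inputs use a universe of size $O(N_0+\varepsilon^{-2})$ and frequencies $O(k(N_0+\varepsilon^{-2}))$.

Each entry of Table 2 is both an upper bound on $\ln m$ for our sketches and a lower bound on $\ln(TB)$ for every accurate algorithm. The total memory of our sketches is $km$ records, each holding an identifier and a counter.

| expression | range | logarithm of the size |
|---|---|---|
| every chain | $1/2\le p\le\bar p$ | $\Theta(R^{1/3}L^{2/3})$ |
| every chain | $p<1/2$ and $\varepsilon$ fixed | $r^{(2-3p)/(4-5p)+o(1)}$ |
| every chain | $p\le1/\ln R$ | $\Theta(\sqrt{RL}/p)$ |
| worst expression on $k$ streams | all $p\le\bar p$ | $\Theta((k+L)/p)$ |
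| worst expression with at most $\ell$ operands | all $p\le\bar p$, $\varepsilon$ fixed | $\Theta(\sqrt\ell/p)$ |

*Table 2: Consequences of Theorems 2–5.*

For example, the power of $r$ is $1/3$ at $p=1/2$, $3/7$ at $p=1/3$, and $5/11$ at $p=1/4$.

## 7 Conclusions

We gave estimators of set-expression cardinalities from samples that need no assumption on the frequencies, and nearly matching lower bounds for all streaming algorithms. For a chain, the cost is governed by the number of intersections, through an exponent that varies continuously with the sampling rate. The factor $\Lambda^2$ between our exponents remains open for $1/\ln R\ll p<1/2$. We did not optimize the constants or analyze the time needed to evaluate the scores.

# Appendix

All the upper bounds rest on one property of the measure (2).

**Lemma 1 (Extrapolation).** *We have $\|\nu\|\le e^{t(u_+-1)}$. If $f$ is bounded and analytic on the closed strip $u_-\le\operatorname{Re}u\le u_+$, then*

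$$\Big|\int f\,d\nu-f(1)\Big|\le e^{-t(1-u_-)}\sup_{\operatorname{Re}u=u_-}|f(u)|.$$

*Proof.* Each edge of the strip is at distance at least $|1-u_0|/2$ from both $1$ and $u_0$. The integrals of $|u-1|^{-2}$ and $|u-u_0|^{-2}$ along either edge are therefore at most $2\pi/|1-u_0|$. By Cauchy–Schwarz, on either edge,

$$\frac1{2\pi}\int\frac{|1-u_0|}{|u-1||u-u_0|}\,|du|\le1 .$$

This bounds $\|\nu\|$. Now move the contour to the left edge, which is allowed because the kernel decays quadratically. The only pole crossed is $u=1$, with residue $f(1)$. The same inequality bounds the remaining integral. ∎

**Corollary 2.** *The measure $\omega_{p,\eta}$ is supported on the closed unit disc, and $\|\omega_{p,\eta}\|\le\eta^{1-\gamma}\le\eta^{-1/p}$. For every polynomial $\Phi$,*

$$\Big|\int\Phi(1-p+pw)\,d\omega_{p,\eta}(w)-\Phi(0)\Big|\le\eta\max_{|z|\le1}|\Phi(z)|.$$

*Proof.* The case $p\ge1/2$ is immediate. Otherwise apply Lemma 1 to $f(u)=\Phi(1-1/u)$, noting that $|1-1/u|\le1$ exactly when $\operatorname{Re}u\ge1/2$. ∎

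## A Cardinality Estimation from a Score

**Theorem 1.** *With a $(\beta,M)$-score, Algorithm 1 satisfies, on every input,*

$$|\mathbb E\hat n-n|\le2\beta N,\qquad \operatorname{Var}\hat n\le4M^2N\max\Big\{1,\frac N{m-2}\Big\}.$$

*If $\beta\le\varepsilon/4$ and $m=2+\lceil48M^2/\varepsilon^2\rceil$, it is $(\varepsilon,m)$-accurate.*

*Proof.* Taking $x=0$ shows that $|g(0)|\le\min\{\beta,M\}$. Thus $g_0=\operatorname{Re}(g-g(0))$ is a $(2\beta,2M)$-score with $g_0(0)=0$.

Condition on the samples, and let $N_s\le N$ be the number of distinct sampled elements. For each of them put $I_e=\mathbf 1[h(e)<\tau]/\tau$. If $N_s<m$, every $I_e$ equals $1$.

Otherwise, the elements below $\tau$ form a uniform $(m-1)$-subset that is independent of $\tau\sim\mathrm{Beta}(m,N_s-m+1)$. We have

$$\mathbb E\tau^{-1}=\frac{N_s}{m-1},\qquad\mathbb E\tau^{-2}=\frac{N_s(N_s-1)}{(m-1)(m-2)}.$$

Hence $\mathbb EI_e=1$, $\mathbb EI_eI_{e'}=1$ for $e\ne e'$, and $\mathbb EI_e^2=(N_s-1)/(m-2)$.

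Now remove the conditioning. Unsampled elements contribute zero, and the vectors $Y_e$ are independent. The $N$ terms $I_eg_0(Y_e)$ are therefore uncorrelated. They have means $\mathbb Eg_0(Y_e)$ and second moments at most $4M^2\max\{1,N/(m-2)\}$. This proves both bounds. Chebyshev's inequality at deviation $\varepsilon N/2$ gives the last claim. ∎

## B Cardinality Estimation of Arbitrary Expressions

We use three known facts.

- A complex polynomial of degree $j$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^j$ at every $z\in\mathbb C$ (Bernstein).
- A formula over AND, OR and NOT with $\ell$ leaves can be evaluated with error probability at most $1/3$ by $O(\sqrt\ell)$ quantum queries [22].
- The acceptance probability of a quantum algorithm with $j$ queries is a multilinear polynomial of degree at most $2j$ [3].

**Theorem 2.** *Algorithm 3 is $(\varepsilon,m)$-accurate with $m\le3+(16\cdot169^{\deg q}/\varepsilon)^{2\gamma}$. For an expression on $k$ streams with $\ell$ operands, counted with repetition,*

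$$\ln m\le C\gamma\big(\min\{k,\sqrt\ell\,L\}+L\big).$$

*Proof.* Let $\Phi_x(z)=q(1-z^{x_1},\dots,1-z^{x_k})$. We first show that $|\Phi_x(z)|\le H$ for $|z|\le1$.

Write $1-z^{x_j}=\frac12+a_j+ib_j$ with real $a_j,b_j\in[-\frac32,\frac32]$. By multilinearity, $|q|\le2$ on $[0,1]^k$. So the polynomial $(s,t)\mapsto q\big(\frac12+(sa+tb)/6\big)$ is bounded by $2$ on $[-1,1]^2$. Applying Bernstein's bound in each variable at $(s,t)=(6,6i)$ proves the claim.

By multilinearity and (1), $\mathbb E_x\Phi_Y(w)=\Phi_x(1-p+pw)$. Also $|\Phi_x(0)-F(x)|\le\varepsilon/8$. By Corollary 2, $g$ has bias at most $\varepsilon/8+\eta H=\varepsilon/4$, and $|g|\le H\eta^{1-\gamma}=\varepsilon\eta^{-\gamma}/8$. Theorem 1 now bounds $m$.

Clearly $\deg q\le k$. Taking the majority of $O(L)$ runs of the quantum algorithm gives $\deg q=O(\sqrt\ell L)$. ∎

## C Cardinality Estimation of Intersections and Chains

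**Lemma 3.** *Procedure 1 returns a $(2\varepsilon^2,e^{40\gamma d})$-score for the intersection.*

*Proof.* Write $\eta=\eta_*$. By Corollary 2 and (1), for a single coordinate,

$$|v_j|\le\eta^{1-\gamma}4^{j(\gamma-1)},\qquad\big|\mathbb E_xv_j(Y)-\mathbf 1[x=0]\big|\le\eta4^{-j}.$$

Every $s=p'(1-w)$ used in step 3 satisfies $|1-s|\le1$ and $|s|\le L/d$. By (3),

$$R|s|\eta\le d,\qquad R|s|^2\eta^{2-2\gamma}\le d.\tag{4}$$

The measure in step 3 has norm at most $\varepsilon^{-2/p'}=e^{4d}$.

*Bias.* Let $\bar v(\zeta,x)$ be the series obtained from $v(\zeta,Y)$ by taking the expectation of each coefficient. It converges for $|\zeta|<4$, and $\bar v(1,x)=\mathbf 1[x=0]$ by telescoping. For $|\zeta|\le2$,

$$\big|\bar v(\zeta,x)-\mathbf 1[x=0]\big|\le\eta+\sum_{j\ge1}2^j\cdot5\eta4^{-j}=6\eta .$$

Thus $|1-s\bar v|\le1+6|s|\eta$. By (4), the product $\Psi(\zeta)=\prod_i(1-s\bar v(\zeta,x_i))$ is bounded by $e^{6d}$ on $|\zeta|\le2$. Moreover $\Psi(1)=(1-s)^Z$.

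By independence, $\mathbb E_xG_s(Y)$ is the degree-$J$ Taylor polynomial of $\Psi$ evaluated at $1$. Cauchy's estimate gives

$$|\mathbb E_xG_s(Y)-(1-s)^Z|\le e^{6d}2^{-J}.$$

Apply Corollary 2 at rate $p'$ to $\Phi(z)=z^Z$. We obtain

$$\big|\mathbb E_xg(Y)-\mathbf 1[Z=0]\big|\le\varepsilon^2+e^{10d}2^{-J}\le\varepsilon^2+e^{-2d}\le2\varepsilon^2 .$$

*Second moment.* For $|\zeta|\le4^{-\gamma}$ the series $v$ converges uniformly, and $|v|\le2\eta^{1-\gamma}$. Splitting into squared mean and variance,

$$\mathbb E|1-sv(\zeta,Y_i)|^2\le(1+6|s|\eta)^2+4|s|^2\eta^{2-2\gamma}\le\exp\big(12|s|\eta+4|s|^2\eta^{2-2\gamma}\big).$$

By independence and (4), the product in step 2 has $L^2$ norm at most $e^{8d}$ on the circle $|\zeta|=4^{-\gamma}$. By Cauchy's formula and Minkowski's inequality, its $j$-th coefficient has $L^2$ norm at most $e^{8d}4^{\gamma j}$. Since $J\le19d$,

$$\|g(Y)\|_2\le2e^{12d}4^{\gamma J}\le e^{40\gamma d}.\qquad∎$$

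We can now prove the first half of the main result.

**Theorem 3.** *For every chain, Algorithm 2 is $(\varepsilon,m)$-accurate with $m\le e^{120\gamma d}$.*

*Proof.* We have $V_i(x,z)=(1-z)\sum_{t_{i+1}\le j<t_i}z^j$, and these ranges of $j$ are disjoint. Hence $\sum_i|V_i(x,z)|\le|1-z|/(1-|z|)$ for $|z|<1$.

For $z=1-1/u$ we have $|1-z|^2/(1-|z|^2)=1/(2\operatorname{Re}u-1)$. Therefore

$$\frac1{|u|}\sum_i\Big|V_i\Big(x,1-\frac1u\Big)\Big|\le\frac2{2\operatorname{Re}u-1}\qquad(\operatorname{Re}u>1/2).\tag{5}$$

The scores $g_i$ depend only on marked coordinates, and the $V_i$ depend only on free ones. By independence and (1), $\mathbb E_xg(Y)=\int f\,d\nu$, where

$$f(u)=\frac1u\sum_{i\in I^+}\mathbb E_x[g_i(Y)]\,V_i\Big(x,1-\frac1u\Big).$$

Lemma 3 gives $|\mathbb E_xg_i|\le2$, so (5) gives $|f|\le8$ on the strip. At most one $V_i(x,0)$ is nonzero, so $|f(1)-F(x)|\le2\varepsilon^2$. By Lemma 1, the bias is at most $2\varepsilon^2+8e^{-2L}=10\varepsilon^2\le\varepsilon/4$.

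For the second moment, condition on the free coordinates. Apply (5) at the point $pu$, whose real part is $1$. Minkowski's inequality then yields

$$\|g(Y)\|_2\le2p\,\|\nu\|\,e^{40\gamma d}\le2e^{8L/p+40\gamma d}\le2e^{56\gamma d}.$$

By Theorem 1, $m\le3+192e^{112\gamma d+2L}\le e^{120\gamma d}$. ∎

## D From Hidden Measures to Memory Lower Bounds

The first lemma bounds what two players can learn about a weak correlation, regardless of how many samples they hold. Its symbols are local to it, and information is measured in nats.

**Lemma 4.** *Let $Q=Q_X\otimes Q_Y$ be a product distribution on a countable set, and let $P=(1+\phi(x)\psi(y))Q$. Assume that $\phi,\psi$ are real with mean zero, and that $\|\phi\|_\infty\|\psi\|_\infty\le1/2$. Let*

$$\kappa\ge\max\{\|\phi\|_\infty\|\psi\|_2,\ \|\phi\|_2\|\psi\|_\infty\},$$

*with norms taken under $Q$. Alice holds $\mathbf X=(X_1,\dots,X_D)$ and Bob holds $\mathbf Y=(Y_1,\dots,Y_D)$, where the pairs are independent and all have law $P$ or all have law $Q$. The transcript $\Pi$ of a deterministic protocol with at most $b$ bits satisfies*

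$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le1024\,\kappa^2b .$$

*Proof.* All mutual informations are taken under $P$.

*Step 1: reduction to one pair.* Each transcript corresponds to a rectangle, so under $Q$ the inputs stay independent given $\Pi$. The chain rule for divergence gives $I(\mathbf X;\mathbf Y)\ge\mathrm{KL}(P_\Pi\|Q_\Pi)+I(\mathbf X;\mathbf Y\mid\Pi)$. Equivalently,

$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le I(\mathbf X;\Pi)-I(\mathbf X;\Pi\mid\mathbf Y).$$

Let $W_i=(\Pi,X_{<i},Y_{>i})$. By the chain rule and the independence of the pairs,

$$I(\mathbf X;\Pi)\le\sum_iI(X_i;W_i),$$

$$\sum_iI(X_i;W_i\mid Y_i)\le I(\mathbf X;\Pi\mid\mathbf Y)\le b,\qquad\sum_iI(Y_i;W_i\mid X_i)\le I(\mathbf Y;\Pi\mid\mathbf X)\le b.$$

Dropping the index $i$, it suffices to prove

$$G:=I(X;W)-I(X;W\mid Y)\le512\kappa^2\big(I(X;W\mid Y)+I(Y;W\mid X)\big).\tag{6}$$

Given $X_{\le i}$ and $Y_{\ge i}$, the remaining inputs $X_{>i}$ and $Y_{<i}$ are independent. By the rectangle property, $\Pr(W=w\mid x,y)$ is therefore a function of $(w,x)$ times a function of $(w,y)$. Fix this channel, and apply it also to a pair with law $Q$.

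*Step 2: a second-moment bound.* Under $Q$, the variables $X$ and $Y$ are independent given $W$. Put $\bar\phi=\mathbb E_Q[\phi\mid W]$ and $\bar\psi=\mathbb E_Q[\psi\mid W]$. The likelihood ratios of $(X,W)$, $(Y,W)$ and $W$ are $1+\phi\bar\psi$, $1+\bar\phi\psi$ and $1+\bar\phi\bar\psi$. Since $G=I(X;Y)-I(X;Y\mid W)$,

$$G=\mathrm{KL}(P_{XW}\|Q_{XW})+\mathrm{KL}(P_{YW}\|Q_{YW})-\mathrm{KL}(P_W\|Q_W)\le\mathbb E_Q[\phi^2\bar\psi^2]+\mathbb E_Q[\bar\phi^2\psi^2].$$

The inequality uses $0\le\mathrm{KL}\le\chi^2$. By symmetry it is enough to bound the last term.

Let $\xi_{xy}(w)=\sqrt{\Pr(W=w\mid x,y)}$, a unit vector in $\ell^2$. Let $X,X'\sim Q_X$ and $Y,Y'\sim Q_Y$ be independent. For fixed $y$ and $w$, put $\bar\xi=(\mathbb E\,\xi_{Xy}(w)^2)^{1/2}$. Since $\mathbb E\phi=0$,

$$\bar\phi(w)\,\bar\xi^2=\mathbb E\big[\phi(X)(\xi_{Xy}(w)-\bar\xi)(\xi_{Xy}(w)+\bar\xi)\big].$$

Cauchy–Schwarz, followed by the triangle inequality in $L^2(X')$, gives

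$$\bar\phi(w)^2\bar\xi^2\le4\,\mathbb E\big[\phi(X)^2(\xi_{Xy}(w)-\bar\xi)^2\big]\le4\,\mathbb E\big[\phi(X)^2(\xi_{Xy}(w)-\xi_{X'y}(w))^2\big].$$

Since $\bar\xi^2=Q(w\mid y)$, summing over $w$ and averaging over $y$ yields

$$\mathbb E_Q[\bar\phi^2\psi^2]\le4\,\mathbb E\big[\phi(X)^2\psi(Y)^2\|\xi_{XY}-\xi_{X'Y}\|^2\big].\tag{7}$$

*Step 3: cut and paste.* The product form of the channel implies $\|\xi_{XY}-\xi_{X'Y'}\|=\|\xi_{XY'}-\xi_{X'Y}\|$. Two uses of the triangle inequality give

$$\|\xi_{XY}-\xi_{X'Y}\|\le\|\xi_{XY'}-\xi_{X'Y'}\|+2\|\xi_{X'Y}-\xi_{X'Y'}\|.$$

The first norm on the right does not involve $Y$, and the second does not involve $X$. Let $h_1$ and $h_2$ be their mean squares. Then (7) is at most

$$8\|\phi\|_\infty^2\|\psi\|_2^2\,h_1+32\|\phi\|_2^2\|\psi\|_\infty^2\,h_2\le32\kappa^2(h_1+h_2).$$

Put $\zeta_y(w)=\sqrt{P(w\mid y)}$. We have $Q\le2P$, and squared Hellinger distance is at most KL divergence. Therefore

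$$h_1\le4\,\mathbb E_Q\|\xi_{XY}-\zeta_Y\|^2\le8\,\mathbb E_P\|\xi_{XY}-\zeta_Y\|^2\le8I(X;W\mid Y).$$

Likewise $h_2\le8I(Y;W\mid X)$. This proves (6). ∎

Call a signed measure $\sigma$ on $\mathbb N^k$ *$(a,b)$-hidden* if it has total mass zero, $\|\sigma\|\le1$, and there is a probability measure $\rho$ such that

$$\tilde\sigma=\phi\tilde\rho,\qquad\|\phi\|_{L^2(\tilde\rho)}\le a,\qquad\|\phi\|_\infty\le b .$$

We allow $b=\infty$. A measure on some of the coordinates is extended by setting the others to zero. For example, $\frac12(\delta_0-\delta_1)$ on one coordinate is $(1,1)$-hidden.

**Lemma 5.** *Let $\sigma$ be $(a,b)$-hidden and let $\sigma'$ be $(a',b')$-hidden. Suppose that for some $x^0\in\{0,1\}^k$,*

$$\Gamma:=\Big|\sum_{x,x'}\sigma(x)\sigma'(x')F(x^0+x+x')\Big|\ge50\varepsilon .$$

*Then every $(\varepsilon,N_0)$-accurate algorithm has $TB\ge c/\kappa^2$, where $\kappa=\max\{a\min(b',1),\,a'\min(b,1)\}$.*

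*Proof.* Define the probability measure $\pi=\frac12|\sigma|+(1-\frac12\|\sigma\|)\rho$, and define $\pi'$ in the same way. Since $\pi\ge|\sigma|/2$ and $\pi\ge\rho/2$, the ratio $\tilde\sigma/\tilde\pi$ is bounded by $2\min(b,1)$. Its $L^2(\tilde\pi)$ norm is at most $\sqrt2\,a$.

Consequently, both

$$\pi\otimes\pi'\qquad\text{and}\qquad\pi\otimes\pi'+\tfrac18\,\sigma\otimes\sigma'$$

are probability measures, and their sampled versions satisfy the assumptions of Lemma 4 with this $\kappa$.

Take an integer $D\ge\max\{N_0,3/\varepsilon^2\}$. For each of $D$ elements, draw $(x,x')$ independently from one of these two laws. The input has three parts, each listed in order of element and stream:

1. a fixed part, with frequencies $x^0$ for each of the $D$ elements, and with $D$ further elements placed once in $A_1$;
2. Alice's part, with frequencies $x$;
3. Bob's part, with frequencies $x'$.

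Then $D\le N\le2D$. The two means of $n$ differ by $D\Gamma/8>6\varepsilon D$. By Hoeffding's inequality, $n$ is within $\varepsilon D$ of its mean with probability at least $0.99$. Comparing $\hat n$ with the midpoint of the two means thus identifies the law with probability more than $0.6$ in each case.

The sampled counts of each player determine that player's part of the sampled input. The sample of the fixed part can be drawn with public randomness. By passing the memory state back and forth, the players run the test with at most $2TB+1$ bits.

Fix the public randomness and the algorithm's coins so that the two acceptance probabilities differ by at least $0.2$. Pinsker's inequality and Lemma 4 give $0.08\le1024\kappa^2(2TB+1)$. ∎

## E Lower Bounds for Set Expressions with Sampling

From now on, $\rho(0)=0$ and $\rho(x)=1/(x(x+1))$ for $x\ge1$. The following single-stream measure adapts the extremal function of [19].

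**Lemma 6.** *For $0<\eta\le10^{-3}$ there is a signed measure $\sigma_\eta$ on $\mathbb N$, of total mass zero, such that*

$$\sigma_\eta(0)=\eta,\qquad|\sigma_\eta(x)|\le\rho(x)/2\ \ (x\ge1),\qquad|\tilde\sigma_\eta|\le b_\eta\tilde\rho .$$

*Here $b_\eta=2\eta/(1-\bar p)$ for $p\ge1/2$, and $b_\eta=(2400\,\eta\ln^2(1/\eta))^\gamma$ for $p<1/2$. In particular, $\sigma_\eta$ is $(b_\eta,b_\eta)$-hidden.*

*Proof.* For $p\ge1/2$, take $\sigma_\eta=\eta(\delta_0-\delta_1)$. Then $\tilde\sigma_\eta=p\sigma_\eta$, while $\tilde\rho(0)\ge(1-p)/2$ and $\tilde\rho(1)\ge p/2$.

Let $p<1/2$. For $t\ge1$, write

$$f_t(z)=(1-z)^4e^{-t/(1-z)}=\sum_ja_j(t)z^j .$$

On the open unit disc, $|e^{-t/(1-z)}|\le e^{-t/2}$. Direct differentiation then bounds $f_t$, $f_t'$ and $f_t''$ by $61t^2e^{-t/2}$. Cauchy's estimates give

$$|a_j(t)|\le300\,t^2e^{-t/2}/(j+1)^2 .$$

Choose $t\ge1$ with $\eta=e^{-t/2}/(600t^2)$, so that $t\le2\ln(1/\eta)$. Put $\sigma_\eta(x)=a_x(t)e^{t/2}/(600t^2)$. The first two properties follow. The total mass is zero because $f_t(z)\to0$ as $z\uparrow1$.

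By (1), sampling replaces $f_t(z)$ by $f_t(1-p+pw)=p^4f_{t/p}(w)$. Hence

$$|\tilde\sigma_\eta(y)|\le\frac{p^2e^{-\gamma t/2}}{2(y+1)^2}.$$

For $y\ge1$, let $S$ be the time of the $(y+1)$-th success in Bernoulli trials of rate $p$. Since $\rho(x)\ge(x+1)^{-2}$ for $x\ge1$, Jensen's inequality gives

$$\tilde\rho(y)\ge p^{-1}\,\mathbb ES^{-2}\ge p/(y+1)^2 .$$

Also $\tilde\rho(0)\ge(1-p)/2\ge p/2$. Thus $|\tilde\sigma_\eta|/\tilde\rho\le e^{-\gamma t/2}=(600t^2\eta)^\gamma\le b_\eta$. ∎

**Corollary 7.** *If $F\not\equiv0$, every $(\varepsilon,N_0)$-accurate algorithm has $TB\ge c(C\varepsilon L^2)^{-2\gamma}$. In particular, $\ln(TB)\ge\gamma L$.*

*Proof.* Choose $x^0\in\{0,1\}^k$ and $i$ such that $F(x^0)=0$ and raising coordinate $i$ from $0$ to $1$ makes $F$ equal to $1$. On that coordinate take $\sigma=\sigma_{100\varepsilon}$ and $\sigma'=\frac12(\delta_0-\delta_1)$. Then $\Gamma=\sigma(0)\sigma'(0)=50\varepsilon$, and Lemma 5 applies with $\kappa\le b_{100\varepsilon}$. The second claim holds once $\varepsilon_0$ is small enough. ∎

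The next theorem shows that Theorem 2 is optimal in the worst case.

**Theorem 4.** *For the symmetric difference of $k$ streams, every $(\varepsilon,N_0)$-accurate algorithm has $\ln(TB)\ge c\gamma(k+L)$. Consequently, some expression with at most $\ell$ operands requires $\ln(TB)\ge c\gamma(\sqrt\ell+L)$.*

*Proof.* By Corollary 7 we may assume that $k'=k-1$ exceeds a large constant. Let $\chi(x)=(-1)^{\#\{i:\,x_i>0\}}$. We construct a $(b,b)$-hidden measure $\Delta$ on $\mathbb N^{k'}$ with $b\le e^{-c\gamma k'}$ and $\int\chi\,d\Delta\ge1/4$.

If $\gamma\le2$, take $\Delta=(\frac12(\delta_0-\delta_1))^{\otimes k'}$. As the reference measure, use independent Bernoulli variables with mean $\min\{1,1/(2p)\}$. This gives $b=\max\{p,1/2\}^{k'}$ and $\int\chi\,d\Delta=1$.

If $\gamma>2$, fix an absolute constant $\eta\le10^{-3}$ with $2400e\,\eta\ln^2(1/\eta)\le\sqrt\eta$. Then $b_\eta\le\eta e^{-\gamma}$. Put

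$$\mu=\tfrac12(\delta_0-\rho),\qquad\mu_1=\mu-\tfrac12\sigma_\eta .$$

The measure $\mu_1$ has total mass zero, equals $(1-\eta)/2$ at $0$, and is nonpositive elsewhere. So $\|\mu_1\|=1-\eta$. Expand

$$\mu^{\otimes k'}=\sum_{S\subseteq[k']}(\sigma_\eta/2)^{\otimes S}\otimes\mu_1^{\otimes S^c},$$

and let $j=\eta k'/(4\ln(1/\eta))$. The terms with $|S|\le j$ have total norm at most

$$\eta^{-j}(1-\eta/2)^{k'}\le e^{-\eta k'/4}\le1/2 .$$

Let $2\Delta$ be the sum of the other terms. It has total mass zero. Since $\|\mu^{\otimes k'}\|=\int\chi\,d\mu^{\otimes k'}=1$, we get $\|\Delta\|\le1$ and $\int\chi\,d\Delta\ge1/4$.

Now $\pi=\eta\rho+|\mu_1|$ is a probability measure. Bounding each factor $|\tilde\sigma_\eta|$ by $e^{-\gamma}\eta\tilde\rho$ gives $|\tilde\Delta|\le e^{-\gamma j}\tilde\pi^{\otimes k'}$. This completes the construction.

Apply Lemma 5 to $\Delta$ and to $\frac12(\delta_0-\delta_1)$ on the last stream. Here $F=(1-\chi)/2$, so $\Gamma\ge1/8$. We obtain $\ln(TB)\ge c\gamma k'-C$. Averaging this with Corollary 7 proves the first claim.

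When $k$ is a power of two, recursive use of $(A\setminus B)\cup(B\setminus A)$ writes the symmetric difference with $k^2$ operands. This proves the second claim. ∎

For chains we need a hidden measure that changes the size of an intersection.

**Lemma 8.** *Let $t\ge4$ and $k'$ be integers, and let $\eta\le10^{-3}$ satisfy $k'\eta\ge4t$. Put $d_0=\sqrt{k'\eta t}/8$, and assume that*

$$e\,k'b_\eta^2\le e^{-\gamma}d_0 .\tag{8}$$

*Then there is an $(a,\infty)$-hidden measure $\Delta$ on $\mathbb N^{k'}$ with $a^2=2e^{-\gamma d_0}$ and*

$$\Delta\{x:x_i>0\text{ for all }i\}\ge16^{-t}/4 .$$

*Proof.* Let $J=\lfloor d_0\rfloor\ge1$. The Fejér kernel $\mathcal F_J(\varphi)=\sum_{|j|<J}(1-|j|/J)e^{ij\varphi}$ is nonnegative and has mean $1$. On the circle define

$$\lambda=\frac14\Big(\delta_0-(2\mathcal F_{2J}-\mathcal F_J)\frac{d\varphi}{2\pi}\Big).$$

Then $\|\lambda\|\le1$. The Fourier coefficients $\hat\lambda(j)$ are nonnegative, vanish for $|j|\le J$, and equal $1/4$ for $|j|\ge2J$.

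Put $\theta=(1-\cos\varphi)/2$. By Lemma 6, $\rho+\theta\sigma_\eta$ is a probability measure with mass $\theta\eta$ at zero. Define

$$\Delta=\int(\rho+\theta\sigma_\eta)^{\otimes k'}\,d\lambda(\varphi).$$

It has total mass zero and norm at most $1$.

*Effect on the intersection.* Let $W$ be a sum of $k'$ independent steps, each equal to $+1$ or $-1$ with probability $\eta/4$ apiece, and to $0$ otherwise. Then $(1-\theta\eta)^{k'}=\mathbb Ee^{iW\varphi}$. Therefore

$$\Delta\{x:x_i>0\text{ for all }i\}=\mathbb E\hat\lambda(W)\ge\tfrac14\Pr(|W|\ge2d_0).$$

Split the steps into $t$ blocks of size $\lfloor k'/t\rfloor$ and a remainder. A block sum has variance $v\ge k'\eta/(4t)\ge1$ and fourth moment at most $v+3v^2\le4v^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt v/2$ with probability at least $9/128>1/16$.

The remainder is nonnegative with probability at least $1/2$, and $t\sqrt v/2\ge2d_0$. Counting both signs gives $\Pr(|W|\ge2d_0)\ge16^{-t}$.

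*Effect on the sample.* Let $\phi=\tilde\sigma_\eta/\tilde\rho$, which has mean zero under $\tilde\rho$. Then

$$\frac{\tilde\Delta(y)}{\tilde\rho^{\otimes k'}(y)}=\sum_{S\subseteq[k']}\Big(\int\theta^{|S|}d\lambda\Big)\prod_{i\in S}\phi(y_i).$$

The products are orthogonal. The integrals have absolute value at most $1$. They vanish for $|S|\le J$, because $\theta^j$ is a trigonometric polynomial of degree $j$. By (8), the squared $L^2$ norm is at most

$$\sum_{j>d_0}\binom{k'}jb_\eta^{2j}\le\sum_{j>d_0}\Big(\frac{ek'b_\eta^2}j\Big)^j\le\sum_{j>d_0}e^{-\gamma j}\le2e^{-\gamma d_0}.\qquad∎$$

The last theorem is the second half of the main result.

**Theorem 5.** *For every chain and every $N_0$, an $(\varepsilon,N_0)$-accurate algorithm has $\ln(TB)\ge c\gamma d/\Lambda^2$.*

*Proof.* Leave empty every stream that is preceded by $\cup$ or $\setminus$. The chain then equals the intersection of the remaining $r+1$ streams. In particular $F\not\equiv0$.

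Let $K=K_0\Lambda^4$, where $K_0$ is a large constant, and put $\eta=\eta_*/K$. If $R\eta<L$, then (3) gives $d/\Lambda^2<\sqrt{K_0}\,L$, and Corollary 7 suffices.

Assume now that $R\eta\ge L$, which forces $R=r$. Take

$$k'=\lfloor(r+1)/2\rfloor,\qquad t=\lfloor L/8\rfloor .$$

For small $\varepsilon_0$ we have $t\ge\max\{4,L/16\}$. Also $R/2\le k'\le R$, so $k'\eta\ge4t$. By (3),

$$d_0=\frac{\sqrt{k'\eta t}}8\ge\max\Big\{\frac d{46\sqrt K},\ \frac L{64}\Big\}.$$

We next check (8). For $p<1/2$ we have $\ln(1/\eta_*)\le\Lambda$, and so $\ln(1/\eta)\le(5+\ln K_0)\Lambda$. For large $K_0$ this gives

$$2400\,\eta\ln^2(1/\eta)\le\frac{2400(5+\ln K_0)^2}{\sqrt{K_0}}\cdot\frac{\eta_*}{\sqrt K}\le\frac{\eta_*}{\sqrt K}.$$

Hence $b_\eta\le(\eta_*/\sqrt K)^\gamma$. The same bound holds for $p\ge1/2$ once $\sqrt{K_0}\ge2/(1-\bar p)$. By (3),

$$k'b_\eta^2\le R\eta_*^{2\gamma}K^{-\gamma}=dK^{-\gamma}.$$

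If $\sqrt{K_0}\ge46e^2$, then $K^{\gamma-1/2}\ge K^{\gamma/2}\ge46e^{1+\gamma}$, and (8) follows.

Place the measure of Lemma 8 on each of two disjoint groups of $k'$ streams of the intersection. If one of the $r+1$ streams is left over, set $x^0=1$ on it, and set $x^0=0$ elsewhere. Then

$$\Gamma\ge16^{-2t}/16\ge\varepsilon^{0.7}/16\ge50\varepsilon .$$

Lemma 5 applies with $\kappa^2=2e^{-\gamma d_0}$ and gives $TB\ge c\,e^{\gamma d_0}$. Since $d_0\ge L/64$ and $\varepsilon_0$ is small,

$$\ln(TB)\ge\frac{\gamma d_0}2\ge\frac{\gamma d}{92\sqrt{K_0}\,\Lambda^2}.\qquad∎$$
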